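\documentclass[11pt,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cU{\mathcal{U}}
\def\Lip{\mathrm{Lip}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Logarithmic contraction of dependent random maps:\\ stationary solutions and sharp tail conditions for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study recursions driven by stationary, possibly discontinuous, random maps of a Polish space, such as autoregressions with predetermined covariates. Debaly and Truquet (2021) solved them under a uniform contraction in conditional $\L^p$ norm. We show that a unique stationary non-anticipative solution exists under two weaker conditions. The logarithm of the contraction ratio, truncated from below, has a negative mean, uniformly over pairs of points chosen from the past, and the displacement of a reference point has a logarithmic moment. Convergence of the iterations then depends on a uniform bound $G$ for the tail of the logarithmic ratio. It holds in probability if $uG(u)\to0$, almost surely forward if $\int G(u)du<\infty$, and almost surely backward, from points whose displacements have logarithmic moments, if $\int uG(u)du<\infty$. None of these conditions on $G$ can be weakened, even for i.i.d.\ Lipschitz maps. In particular, random $\L^p$ contraction coefficients are allowed without strict exogeneity. If their products decay geometrically in $\L^r$ and the displacement is bounded in $\L^p$, we also obtain convergence in $\L^q$, for the optimal exponent $1/q=1/p+1/r$.
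\end{abstract}

\section{Introduction}
Inference for a nonlinear time series model with covariates usually starts from a stationary and ergodic solution of the model equations. When the covariates are strictly exogenous, that is, independent of the noise, one can condition on their whole path and study a Markov chain in a random environment. This is the route taken by \citet{DNT} for observation-driven models. It is closed when the noise influences future values of the covariates. For this situation, \citet{Tr} obtained results for discrete-valued time series, and \citet{DT} gave a general contraction theorem, which we improve here.

The model to keep in mind is
\begin{equation}\label{model}
X_t=F\left(X_{t-1},Z_{t-1},\varepsilon_t\right),\quad t\in\Z,
\end{equation}
with predetermined covariates: $\varepsilon_t$ is independent of $\sigma\left((Z_s,\varepsilon_s):s<t\right)$, but not necessarily of $Z_t,Z_{t+1},\ldots$ More generally, let $(E,d)$ be a complete separable metric space and let $f_t=F(\cdot,\zeta_t):E\to E$, where $F$ is measurable and $(\zeta_t)_{t\in\Z}$ is adapted to a filtration $(\cF_t)_{t\in\Z}$. We write $f_s^t=f_t\circ\cdots\circ f_s$, which is the identity if $s=t+1$. Let $\cU_t$ be the set of $\cF_t$-measurable random variables with values in $E$. By a \emph{solution} we always mean a non-anticipative one: $X_t\in\cU_t$ and $X_t=f_t(X_{t-1})$ a.s.\ for all $t$. The contraction ratios are
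$$R_s^t(U,V)=\frac{d\left(f_s^t(U),f_s^t(V)\right)}{d(U,V)},\quad U,V\in\cU_{s-1},$$
with $0/0=0$. Theorem 2 of \citet{DT} can be stated as follows.

\begin{theo}\label{old}
Let $p\geq1$, $m\geq 1$, $L>0$ and $\kappa\in(0,1)$. Assume that
\begin{description}
\item[A1] $\sup_t\Vert d(f_t(x_0),x_0)\Vert_p<\infty$ for some $x_0\in E$,
\item[A2] $\E\left[R_t^t(U,V)^p\vert\cF_{t-1}\right]\leq L^p$ and $\E\left[R_t^{t+m-1}(U,V)^p\vert\cF_{t-1}\right]\leq\kappa^p$ for all $t$ and $U,V\in\cU_{t-1}$.
\end{description}
Then, as $s\to\infty$, $f_{t-s}^t(x)$ converges a.s., and in $\L^p$ at rate $\kappa^{s/m}$, to a limit $X_t$ that does not depend on $x$. This limit is the only solution bounded in $\L^p$. It is stationary and ergodic if $(\zeta_t)_{t\in\Z}$ is.
\end{theo}

In the original, {\bf A2} is written for fixed points under a regular conditional distribution, and the form above follows by substitution. The theorem extends the approach of \citet{WS} for independent maps; see \citet{DF}, \citet{St} and \citet{Kl} for that case. It leaves three questions open.

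\paragraph{1.} Can $\kappa$ be random? Theorem 3 of \citet{DT} allows a coefficient $\kappa(Z_{t-1})$ with $\E\log\kappa(Z_0)<0$, but only for $m=1$ and under strict exogeneity. Their Section 2.2 describes the obstacle created by feedback, and their conclusion raises the problem of weakening the uniform contraction.

\paragraph{2.} Are power moments needed? The theorem of \citet{El90}, revisited by \citet{GLR} and extended by \citet{FMP}, only uses logarithmic moments. However, it requires Lipschitz maps and measures the contraction at the worst pair of points, chosen after seeing the map. A logarithmic contraction between two given points goes back to \citet{BE} and \citet{El87}, for finitely many Lipschitz maps. \citet{OS} use a truncated version of it for Markov chains generated by uniformly Lipschitz maps, a setting in which, as they observe, it is equivalent to a mean contraction for some power of the distance.

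\paragraph{3.} Which moments of the solution remain finite when $\kappa$ is random? This question also appears in the conclusion of \citet{DT}.

\bigskip
Our main result, Theorem \ref{main}, answers the first two questions for stationary maps. It replaces {\bf A1} by a logarithmic moment and both parts of {\bf A2} by a single inequality for the mean of a truncated logarithm of $R_1^m$. These assumptions give a unique stationary solution, with no continuity, compactness or exogeneity condition. They do not force the iterations to converge, even in distribution, so the solution has to be constructed in another way. We show that, on average, two backward iterates are either very close or very far apart, and we extract the solution from those which stay in bounded sets.

The same theorem gives conditions for convergence in probability, for almost sure convergence of the forward iterations, and for almost sure convergence of the backward iterations. These are the tail conditions of the weak law of large numbers, of the strong law, and of the complete convergence theorem of \citet{HR} and \citet{Er}, respectively. Theorem \ref{sharp} shows that each of them is optimal. To our knowledge, both results are new even for independent maps. The third question is answered by Theorem \ref{moments}, which does not use stationarity and contains Theorem \ref{old} as a special case.

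Section \ref{general} contains the general statements and Section \ref{examples} applies them to two time series models. Section \ref{conc} concludes, and all proofs are gathered in Section \ref{proofs}.

\section{General results}\label{general}

\subsection{Contraction in logarithmic mean}
We fix an integer $m\geq1$ and write $R=R_1^m$. The first assumption only expresses stationarity. It holds on the canonical space of any stationary process.

\paragraph{C0} There is a bimeasurable, measure-preserving bijection $\theta$ of $(\Omega,\cF,\P)$ such that $\zeta_t=\zeta_0\circ\theta^t$ and $\cF_t=\theta^{-t}\cF_0$ for all $t$. Moreover $\cF=\sigma\left(\cup_t\cF_t\right)$.

\medskip
A solution is called \emph{stationary} if $X_t=X_0\circ\theta^t$. We denote by $\cI$ the $\sigma$-field of $\theta^m$-invariant events. It is trivial if $\theta$ is mixing, or if $\theta$ is ergodic and $m=1$.

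\paragraph{C1} There is $O\in\cU_0$, for instance a constant, such that $\E\log^+d\left(f_1^m(O),O\circ\theta^m\right)<\infty$.

\paragraph{C2} There are a constant $\chi<0$ and an $\cF_m$-measurable variable $\gamma>0$, with $\E\vert\log\gamma\vert<\infty$, such that for all $U,V\in\cU_0$,
$$\E\left[\log\left(\gamma\vee R(U,V)\right)\vert\cI\right]\leq\chi\quad\mbox{a.s.}$$

The tail of the logarithmic ratio is measured by the non-increasing function
$$G(u)=\sup_{U,V\in\cU_0}\P\left(R(U,V)>\gamma e^u\right),\quad u>0.$$

\begin{theo}\label{main}
Assume {\bf C0--C2}.
\begin{enumerate}
\item There is a unique stationary solution $(X_t)_{t\in\Z}$. It is ergodic if $\theta$ is. If $O$ is constant, $X_0$ is a measurable function of $(\zeta_t)_{t\leq0}$.
\item If $\lim_{u\to\infty}uG(u)=0$, then for all $x\in E$, $t\in\Z$ and $\chi'>\chi$,
$$\lim_{s\to\infty}e^{-\chi's/m}d\left(f_{t-s}^t(x),X_t\right)=0\quad\mbox{in probability.}$$
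Moreover, any solution $(Y_t)_{t\in\Z}$ for which $\left(d(Y_t,x)\right)_{t\leq0}$ is bounded in probability coincides with $(X_t)_{t\in\Z}$.
\item If $\int_0^\infty G(u)du<\infty$, then for all $U\in\cU_0$,
$$\limsup_{t\to\infty}\frac1t\log d\left(f_1^t(U),X_t\right)\leq\frac\chi m\quad\mbox{a.s.}$$
\item If $\int_0^\infty uG(u)du<\infty$, then
$$\limsup_{s\to\infty}\frac1s\log d\left(f_{t-s}^t(x),X_t\right)\leq\frac\chi m\quad\mbox{a.s.}$$
for all $t\in\Z$ and all $x\in E$ such that
\begin{equation}\label{start}
\E\log^+d\left(f_1^j(x),O\circ\theta^j\right)<\infty,\quad1\leq j\leq m.
\end{equation}
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The idea of a random reference point is taken from \citet{FMP}, who use it for Lipschitz maps. Under {\bf C0} and {\bf C2}, it makes {\bf C1} necessary and sufficient for the existence of a stationary solution, since one can take $O=X_0$.
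\item Suppose that $\E\log^+d(f_1(x_0),x_0)<\infty$ and that $\E\log^+R_1^1(U,V)<\infty$ for all $U,V\in\cU_0$. The latter is implied by {\bf C2} when $m=1$. Then {\bf C1} holds with $O=x_0$ and (\ref{start}) holds for every $x$. This follows by induction from
$$d\left(f_1^j(x),x_0\right)\leq R_j^j\left(f_1^{j-1}(x),x_0\right)d\left(f_1^{j-1}(x),x_0\right)+d\left(f_j(x_0),x_0\right).$$
\item Consider (\ref{model}) with predetermined covariates and a stationary ergodic process $\left((Z_t,\varepsilon_t)\right)_{t\in\Z}$. Conditioning on $\cF_0$ shows that {\bf C2} holds with $m=1$ if, for a constant $\gamma>0$ and a measurable function $\Lambda$ with $\E\Lambda(Z_0)<0$,
$$\E\log\left(\gamma\vee\frac{d\left(F(x,z,\varepsilon_1),F(y,z,\varepsilon_1)\right)}{d(x,y)}\right)\leq\Lambda(z)\quad\mbox{for all }z\mbox{ and }x\neq y.$$
\item By Markov's inequality, {\bf C2} alone gives $G(u)=O(1/u)$. If the variables $\log^+(R(U,V)/\gamma)$ are uniformly integrable, point 2 applies. If they are bounded in $\L^a$, point 3 applies when $a>1$ and point 4 when $a>2$.
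\end{enumerate}

\subsection{Comments on Assumption {\bf C2}}
The next result relates {\bf C2} to the earlier contraction conditions. It also shows that, under uniform integrability, {\bf C2} characterizes a uniform exponential loss of memory.

\begin{prop}\label{suff}
Assume {\bf C0}.
\begin{enumerate}
\item Let $p>0$, $\chi_0<0$, and let $\kappa>0$ be $\cF_m$-measurable with $\E\vert\log\kappa\vert<\infty$. Suppose that
$$\E\left[\log\kappa\vert\cI\right]\leq\chi_0\quad\mbox{and}\quad\E\left[\left(R(U,V)/\kappa\right)^p\vert\cF_0\right]\leq1\mbox{ for all }U,V\in\cU_0.$$
Then, for each $\chi\in(\chi_0,0)$, {\bf C2} holds with $G(u)=O(e^{-pu})$.
\item Suppose that $\theta$ is ergodic and the maps are Lipschitz, with $\E\log^+\Lip(f_1)<\infty$ and $\E\log\Lip(f_1^k)<0$ for some $k$. Then the assumptions of point 1 hold for all large $m$.
\item Suppose that $\theta^k$ is ergodic for all $k\geq 1$ and that $\left\{\log^+R_1^1(U,V):U,V\in\cU_0\right\}$ is uniformly integrable. Then {\bf C2} holds for some $m$ if and only if, for some $c>0$,
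\begin{equation}\label{forget}
\lim_{n\to\infty}\sup_{U,V\in\cU_0}\P\left(R_1^n(U,V)>e^{-cn}\right)=0.
\end{equation}
\end{enumerate}
\end{prop}

In view of Note 2, Theorem \ref{main} therefore recovers the stationary solution and the almost sure convergence in three earlier results. A constant $\kappa$ corresponds to the stationary case of Theorem \ref{old}. Point 2 corresponds to the ergodic case of \citet{El90}. The choice $m=1$, $\kappa=\kappa(Z_0)$ corresponds to Theorem 3 of \citet{DT} and shows that predetermined covariates are enough for these conclusions. If $\E\log\kappa(Z_0)=-\infty$, one first replaces $\kappa(Z_0)$ by its maximum with a small constant.

The truncation by $\gamma$ cannot be removed, as \citet{OS} also observe in their setting. Take $E=\N$ and $f_t(k)=(k+1)\1_{\varepsilon_t\leq k}$, with $\varepsilon_t$ i.i.d.\ and geometric on $\{0,1,\ldots\}$. Any two points merge with positive probability, so $\E\log R_1^1(k,l)=-\infty$ for $k\neq l$. But $\prod_k\P(\varepsilon_1\leq k)>0$, so the chain is transient and there is no stationary solution.

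\subsection{Optimality of the tail conditions}
None of the three conditions in Theorem \ref{main} can be replaced by a weaker bound on $G$.

\begin{theo}\label{sharp}
Let $G_0:(0,\infty)\to[0,1]$ be non-increasing. In each case below, there are i.i.d.\ Lipschitz maps of $E=[0,\infty)$ that satisfy {\bf C0--C2} with $m=1$ and $G\leq G_0$, whose stationary solution is $X_t=0$, and which have the stated property.
\begin{enumerate}
\item If $\limsup_{u\to\infty}uG_0(u)>0$: $\ \limsup_{n\to\infty}\P\left(f_1^n(1)\geq1\right)>0$.
\item If $\int_0^\infty G_0(u)du=\infty$: almost surely, $f_1^n(1)\geq1$ for infinitely many $n$.
\item If $\int_0^\infty uG_0(u)du=\infty$: almost surely, $f_{-n}^0(1)\geq1$ for infinitely many $n$.
\end{enumerate}
\end{theo}

\paragraph{Note.} With $G_0(u)=1\wedge u^{-2}$ in point 3, the forward iterations tend to $0$ almost surely at an exponential rate, while the backward iterations from $1$ almost surely do not. This cannot happen under the assumptions of Theorem \ref{old} or of Elton's theorem.

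\subsection{An additional result on moments}
Here we drop {\bf C0}. Let $p\in(0,\infty)$ and $r\in(0,\infty]$, and define $q$ by
$$\frac1q=\frac1p+\frac1r.$$
We keep the notation $\Vert Y\Vert_a=(\E\vert Y\vert^a)^{1/a}$ for $a<1$.

\paragraph{A2'} There are $\cF_t$-measurable variables $\kappa_t>0$ and constants $C>0$, $\lambda\in(0,1)$ such that, for all $t\in\Z$, $n\geq1$ and $U,V\in\cU_{t-m}$,
$$\E\left[\left(R_{t-m+1}^t(U,V)/\kappa_t\right)^p\vert\cF_{t-m}\right]\leq1,\qquad\Big\Vert\prod_{i=0}^{n-1}\kappa_{t-im}\Big\Vert_r\leq C\lambda^n.$$
If $m\geq2$, the first inequality of {\bf A2} also holds.

\begin{theo}\label{moments}
\begin{enumerate}
\item Under {\bf A1} and {\bf A2'}, there is a solution $(X_t)_{t\in\Z}$ such that, for every $x\in E$, $f_{t-s}^t(x)\to X_t$ a.s.\ as $s\to\infty$ and
$$\sup_t\Vert d(X_t,x_0)\Vert_q<\infty,\qquad\sup_t\Vert d\left(f_{t-s}^t(x),X_t\right)\Vert_q=O\left(\lambda^{s/m}\right).$$
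It is the only solution that is bounded in probability. It is stationary and ergodic if $(\zeta_t)_{t\in\Z}$ is.
\item Let $r<\infty$ and let $(Z_t)_{t\in\Z}$ be positive i.i.d.\ variables with $-\infty<\E\log Z_0<0$ and $\E Z_0^r\geq1$. There is a function $h>0$ such that $\varepsilon_t=h(Z_t)$ satisfies $\E\varepsilon_t^p=1$ and the stationary solution of $X_t=Z_{t-1}\varepsilon_tX_{t-1}+1$ on $[0,\infty)$ satisfies $\E X_0^q=\infty$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item Theorem \ref{old} is the case $\kappa_t=\lambda=\kappa$, $r=\infty$, $q=p$.
\item The model in point 2 has predetermined covariates. It satisfies {\bf A1} and the first inequality of {\bf A2'} with $m=1$ and $\kappa_t=Z_{t-1}$. For such i.i.d.\ coefficients, a moment of order $q$ is thus guaranteed if and only if $\E Z_0^r<1$. Choosing $Z_0$ with $\E Z_0^r<1\leq\E Z_0^{r'}$ and $r'$ close to $r$ shows that $q$ cannot be increased in point 1.
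\item If $\P(Z_0>1)>0$, point 2 applies for large $r$, so the moment of order $p$ can be lost. This explains the uniform bound in {\bf A2}. The loss is due to feedback: if the noise in this model were independent of the covariates, $\E Z_0^p<1$ would give a moment of order $p$.
\end{enumerate}

\section{Examples}\label{examples}
In this section $\left((Z_t,\varepsilon_t)\right)_{t\in\Z}$ is stationary and ergodic, $(\cF_t)_{t\in\Z}$ is its natural filtration, and $\varepsilon_t$ is real-valued and independent of $\cF_{t-1}$. We take $E=\R$ and $m=1$.

\subsection{AR-ARCH models with functional coefficients}
Section 2.4 of \citet{DT} considers, for measurable functions $a_0,a_1$ and $b_0,b_1\geq0$, the model
$$X_t=a_0(Z_{t-1})+a_1(Z_{t-1})X_{t-1}+\varepsilon_t\sqrt{b_0(Z_{t-1})+b_1(Z_{t-1})X_{t-1}^2}.$$
For $\eta>0$, set $\Lambda_\eta(z)=\sup_{\vert s\vert\leq1}\E\log\left(\eta\vee\big\vert a_1(z)+s\sqrt{b_1(z)}\,\varepsilon_1\big\vert\right)$.

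\begin{prop}\label{arch}
Suppose that $\log^+\vert\varepsilon_1\vert$, $\log^+\vert a_i(Z_0)\vert$ and $\log^+b_i(Z_0)$ are integrable for $i=0,1$, and that $\E\Lambda_\eta(Z_0)<0$ for some $\eta>0$. Then the four conclusions of Theorem \ref{main} hold, for every $x\in\R$.
\end{prop}

\paragraph{Note.} For a centered noise with unit variance, \citet{DT} compare three sufficient conditions: $\E\log\big(\vert a_1(Z_0)\vert+\sqrt{b_1(Z_0)}\vert\varepsilon_1\vert\big)<0$, $\sup_z\left(a_1^2+b_1\right)(z)<1$ and, under strict exogeneity, $\E\log\left(a_1^2+b_1\right)(Z_0)<0$. In the present setting each of them implies ours. For the first, let $\eta\to0$. For the other two, use $\Lambda_\eta\leq\frac12\log(\eta^2+a_1^2+b_1)$. With a Rademacher noise and constant coefficients, the best of the three is $a_1^2+b_1<1$, while ours is $a_1^2<1$ and $b_1<1+a_1^2$.

\subsection{A binary choice model with a latent process}
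Let $0<\vert\beta\vert<1$ and $\alpha\neq0$, and consider
$$Y_t=\1_{\varepsilon_t\leq X_{t-1}},\qquad X_t=\omega(Z_t)+\beta X_{t-1}+\alpha Y_t.$$
Set $A=\vert\alpha/\beta\vert$ and $Q(h)=\sup_x\P(x<\varepsilon_1\leq x+h)$.

\begin{prop}\label{binary}
Suppose that $\E\log^+\vert\omega(Z_0)\vert<\infty$ and
\begin{equation}\label{condbin}
\sup_{h>0}Q(h)\log\left(1+A/h\right)<\log\left(1/\vert\beta\vert\right).
\end{equation}
Then there is a unique stationary solution. The conclusions of points 2, 3 and 4 of Theorem \ref{main} hold, for every $x\in\R$, under the respective conditions
$$\lim_{h\to0}Q(h)\log\frac1h=0,\qquad\int_0^1\frac{Q(h)}hdh<\infty,\qquad\int_0^1\frac{Q(h)}h\log\frac1h\,dh<\infty.$$
\end{prop}

\paragraph{Note.} Condition (\ref{condbin}) holds for all small $\vert\alpha\vert$ if $\limsup_{h\to0}Q(h)\log(1/h)<\log(1/\vert\beta\vert)$. This is weaker than Dini continuity and is in the spirit of the condition of \citet{Ha} for chains of infinite order. The maps are discontinuous, so Elton's theorem does not apply. If the c.d.f.\ of $\varepsilon_1$ is not H\"older continuous, then $\sup_{x,y}\E R(x,y)^p=\infty$ for every $p>0$, and {\bf A2} fails for every power of the usual distance.

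\section{Conclusion}\label{conc}
For stationary random maps, a truncated logarithmic contraction and a logarithmic moment are enough to define a unique stationary solution, whatever the feedback between the noise and the covariates. At this level of generality, existence and the three modes of convergence are distinct properties, and we have found the optimal tail condition for each mode. For random $\L^p$ contraction coefficients, feedback does not affect almost sure convergence but can reduce the number of finite moments, in the way quantified by Theorem \ref{moments}. We have not studied functional dependence measures under {\bf C2}. This would require quantitative assumptions on the dependence of the covariates.

\section{Proofs of the results}\label{proofs}

\subsection{Preliminaries}\label{prelim}
In this subsection we assume {\bf C0} and {\bf C2}, and we group the maps into blocks of length $m$. Set
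$$\tau=\theta^m,\quad\cG_n=\cF_{nm},\quad g_n=f_{(n-1)m+1}^{nm},\quad g_k^n=g_n\circ\cdots\circ g_k,\quad a_n=(\log\gamma)\circ\tau^{n-1}.$$
For $U,V\in\cU_{(n-1)m}$, let $W_n(U,V)=\log^+\big(e^{-a_n}R_{(n-1)m+1}^{nm}(U,V)\big)$. Then
$$d\left(g_n(U),g_n(V)\right)\leq e^{a_n+W_n(U,V)}d(U,V).$$
Since $a_1+W_1=\log(\gamma\vee R)$, stationarity gives
\begin{equation}\label{basic}
\E\left[a_n+W_n(U,V)\vert\cI\right]\leq\chi,\qquad\P\left(W_n(U,V)>u\right)\leq G(u).
\end{equation}
In particular $\E W_1(U,V)\leq\E\vert a_1\vert$, and therefore
\begin{equation}\label{tight}
\lim_{K\to\infty}\sup_{U,V\in\cU_0}\P\left(R(U,V)>K\right)=0.
\end{equation}
If $B\in\cI$, then $\Vert\1_B-\P(B\vert\cG_n)\Vert_1$ does not depend on $n$ and tends to $0$ as $n\to\infty$. Hence $\cI\subset\cG_0$ up to null sets. This fact only uses {\bf C0}.

Let $w_0$ and $v_0$ be the essential suprema, over $U,V\in\cU_0$, of $\E[W_1(U,V)\vert\cG_0]$ and of $\E[W_1(U,V)^2\vert\cG_0]$. Both families are stable under maxima, because two pairs can be pasted along an event of $\cG_0$. Each supremum is thus the limit of an increasing sequence from the family, and monotone convergence gives
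$$\E w_0<\infty,\qquad\E\left[a_1+w_0\vert\cI\right]\leq\chi,\qquad\E v_0\leq\int_0^\infty2uG(u)du.$$
Set $w_n=w_0\circ\tau^n$, $v_n=v_0\circ\tau^n$ and $c_n=a_n+w_{n-1}$. By the ergodic theorem,
\begin{equation}\label{birk}
\lim_{n\to\infty}\frac1n\sum_{i=1}^nc_i=\lim_{n\to\infty}\frac1n\sum_{i=-n+1}^0c_i\leq\chi\quad\mbox{a.s.}
\end{equation}
Given $U,V\in\cU_{km}$, we abbreviate $W_i=W_i\big(g_{k+1}^{i-1}(U),g_{k+1}^{i-1}(V)\big)$ for $i>k$. Then $\E[W_i\vert\cG_{i-1}]\leq w_{i-1}$, $\E[W_i^2\vert\cG_{i-1}]\leq v_{i-1}$ and
\begin{equation}\label{sum}
\log R_{km+1}^{nm}(U,V)\leq\sum_{i=k+1}^nc_i+\sum_{i=k+1}^n(W_i-w_{i-1}),\quad n>k.
\end{equation}

Without a tail condition, the last sum need not obey a law of large numbers. The following lemma is the substitute. Let $\psi(u)=(1\wedge u)/(1+u)$, so that $\psi(u)\leq\min(u,1/u)$.

\begin{lem}\label{occup}
As $N\to\infty$,
$$\Psi_N:=\sup_{U,V\in\cU_0}\frac1N\sum_{n=0}^{N-1}\E\,\psi\left(d\left(g_1^n(U),g_1^n(V)\right)\right)\to0.$$
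\end{lem}

\begin{proof}
We first make the drift uniformly negative, using the supremum of \citet{Lo}. Let $\delta=-\chi/2$ and $H_n=\sup_{k\geq0}\sum_{i=n-k+1}^n(c_i+\delta)$. This sequence is nonnegative, stationary, adapted to $(\cG_n)$, and finite by (\ref{birk}). It satisfies $H_n\geq H_{n-1}+c_n+\delta$. Fix $U,V$ and set
$$d_n=d\left(g_1^n(U),g_1^n(V)\right),\qquad\ell_n=\log d_n-H_n\in[-\infty,\infty).$$
Then
\begin{equation}\label{drift}
\ell_n\leq\ell_{n-1}+W_n-w_{n-1}-\delta.
\end{equation}

Fix $M>0$ and $n_0=\lceil(2M+1)/\delta\rceil$. Define the stopping times
$$\sigma_1=\inf\{n\geq0:\vert\ell_n\vert\leq M\},\qquad\sigma_{j+1}=\inf\{n\geq\sigma_j+n_0:\vert\ell_n\vert\leq M\}.$$
When $\sigma_j<\infty$, we measure the length of the $j$th excursion by
$$C_j=\sum_{\sigma_j<i\leq\sigma_{j+1}}(w_{i-1}+\delta)\in(0,\infty].$$
We show that this length has a heavy tail. Fix $j$, $k$ and $y>0$. On the event $B=\{\sigma_j=k\}$, let $T$ be the largest integer $n\in[k,\sigma_{j+1}]$ such that $\sum_{k<i\leq n}(w_{i-1}+\delta)\leq y$, and let $S=\sum_{k<i\leq T}(W_i-w_{i-1})$. We have $T\leq k+y/\delta$, and $B\cap\{T\geq i\}\in\cG_{i-1}$ for $i>k$. Hence $\E[S\1_B]\leq0$.

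Since $W_i\geq0$, we always have $S\geq-y$. If $C_j\leq y$, then $T=\sigma_{j+1}<\infty$, and (\ref{drift}) gives $S\geq\ell_T-\ell_k+\delta n_0\geq1$. It follows that $\P(B,C_j\leq y)\leq y\P(B,C_j>y)$, that is,
$$\P(B,C_j>y)\geq\frac{\P(B)}{1+y}.$$
We integrate over $y\in(0,N)$ and sum over $j\geq1$ and $k<N$. Among the disjoint intervals $(\sigma_j,\sigma_{j+1}]$ with $\sigma_j<N$, all but the last lie in $(0,N]$. Therefore
$$\log(1+N)\,\E\,\#\{j:\sigma_j<N\}\leq\E\sum_j(C_j\wedge N)\1_{\sigma_j<N}\leq N(\E w_0+\delta)+N.$$
At most $n_0\#\{j:\sigma_j<N\}$ integers $n<N$ satisfy $\vert\ell_n\vert\leq M$. Moreover, if $\vert\ell_n\vert>M$ and $H_n\leq M/2$, then $\vert\log d_n\vert>M/2$ and $\psi(d_n)\leq e^{-M/2}$. Thus
$$\Psi_N\leq\frac{n_0(\E w_0+\delta+1)}{\log(1+N)}+\P(H_0>M/2)+e^{-M/2}.$$
Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of point 1 of Theorem \ref{main}}
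Set $O_n=O\circ\tau^n$, $b_n=d\left(g_n(O_{n-1}),O_n\right)$ and $\rho=1\wedge d$. For $n\geq0$, define the backward iterates and their weights by
$$\xi_n=g_{-n+1}^0(O_{-n})\in\cU_0,\qquad\phi_n=\frac1{1+d(\xi_n,O)}.$$
Note that $\xi_{n+k}\circ\tau^n=g_1^n(\xi_k)$. We consider the random measures $\nu_N=N^{-1}\sum_{n<N}\phi_n\delta_{\xi_n}$ on $E$, and we write $\langle\mu,\nu\rangle=\iint\rho(x,y)\mu(dx)\nu(dy)$.

\paragraph{Step 1. The measures $\nu_N$ concentrate.}
By the triangle inequality, $\phi_n\phi_{n'}\rho(\xi_n,\xi_{n'})\leq\psi\left(d(\xi_n,\xi_{n'})\right)$. Also, $d(\xi_n,\xi_{n+k})$ has the law of $d\left(g_1^n(\xi_0),g_1^n(\xi_k)\right)$. Let $N\leq N'$. If $n<N$ and $n'<N'$, then $n\wedge n'<N$ and $\vert n-n'\vert<N'$, and these two numbers determine $(n,n')$ up to order. Hence
\begin{equation}\label{cauchy}
\E\langle\nu_N,\nu_{N'}\rangle\leq2\Psi_N,\quad N\leq N'.
\end{equation}
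By Lemma \ref{occup}, there are increasing integers $N_j\geq j$ such that $\Psi_N\leq2^{-j}$ for $N\geq N_j$.

The masses $\nu_N(E)$ lie in $[0,1]$, so a subsequence converges weakly in $\L^2$ to some $\pi\geq0$. By Mazur's lemma, there is a finite convex combination $\mu_j$ of $\{\nu_N:N\geq N_j\}$, with deterministic coefficients, such that $\Vert\mu_j(E)-\pi\Vert_2\leq2^{-j}$. Then $\mu_j(E)\to\pi$ a.s. We can write $\mu_j=\sum_n\alpha_j(n)\phi_n\delta_{\xi_n}$, where $\alpha_j$ is a mixture of uniform distributions on sets $\{0,\ldots,N-1\}$ with $N\geq j$. For any sequence $(z_n)$ in $[0,1]$, we therefore have
\begin{equation}\label{shift}
\Big\vert\sum_n\alpha_j(n)(z_{n+1}-z_n)\Big\vert\leq1/j.
\end{equation}

\paragraph{Step 2. The event $B=\{\pi=0\}$ is invariant.}
Let $J_n=1+b_1+R(\xi_n,O)$. By (\ref{tight}), $\sup_n\P(J_n>K)\to0$ as $K\to\infty$. Since $1+d(g_1(\xi_n),O_1)\leq J_n\left(1+d(\xi_n,O)\right)$, we have
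\begin{equation}\label{weights}
\phi_n\leq K\,\phi_{n+1}\circ\tau+\1_{J_n>K}.
\end{equation}
Multiply by $\1_B\circ\tau$, average with the weights $\alpha_j(n)$, take expectations and let $j\to\infty$. By (\ref{shift}),
$$\E\left[\pi\cdot(\1_B\circ\tau)\right]\leq K\,\E\left[(\pi\1_B)\circ\tau\right]+\sup_n\P(J_n>K)=\sup_n\P(J_n>K).$$
Letting $K\to\infty$ gives $\tau^{-1}B\subset B$ up to a null set. The two events have the same probability, so $B\in\cI$ up to a null set.

\paragraph{Step 3. We have $\pi>0$ a.s.}
This is a drift argument of Foster's type. Let $D_n=1+d\left(g_1^n(O),O_n\right)=1/(\phi_n\circ\tau^n)$, $W_n'=W_n\big(g_1^{n-1}(O),O_{n-1}\big)$ and $\Gamma_n=(1+b_n)e^{-a_n}$. By {\bf C1}, $\E\log(1+\Gamma_1)<\infty$. From $D_n\leq e^{a_n+W_n'}D_{n-1}+1+b_n$ and $W_n'\geq0$, we get
\begin{align*}
\log D_n-\log D_{n-1}&\leq a_n+W_n'+\log\left(1+\Gamma_n/D_{n-1}\right)\\
&\leq a_n+W_n'+K/D_{n-1}+\log(1+\Gamma_n)\1_{\Gamma_n>K}.
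\end{align*}
Average over $1\leq n\leq N$ and integrate over $B$. Since $D_N\geq D_0=1$ and $B$ is invariant, (\ref{basic}) gives
$$0\leq\chi\P(B)+K\,\E\left[\1_B\nu_N(E)\right]+\E\left[\log(1+\Gamma_1)\1_{\Gamma_1>K}\right].$$
This inequality passes to convex combinations and to the limit, so $\nu_N(E)$ can be replaced by $\pi$. The middle term then vanishes. Letting $K\to\infty$, we obtain $\P(B)=0$.

\paragraph{Step 4. Construction of $X$.}
By (\ref{cauchy}), $\sum_j\left(\langle\mu_j,\mu_j\rangle+\langle\mu_j,\mu_{j+1}\rangle\right)<\infty$ a.s. By Step 3, the same holds for the probability measures $\bar\mu_j=\mu_j/\mu_j(E)$. Among the finitely many $\xi_n$ with $\alpha_j(n)>0$, let $\xi_j^*$ be the first one that minimizes $\langle\delta_{\xi_n},\bar\mu_j\rangle$. Then $\xi_j^*\in\cU_0$ and $\langle\delta_{\xi_j^*},\bar\mu_j\rangle\leq\langle\bar\mu_j,\bar\mu_j\rangle$, so
$$\rho(\xi_j^*,\xi_{j+1}^*)\leq\langle\bar\mu_j,\bar\mu_j\rangle+\langle\bar\mu_j,\bar\mu_{j+1}\rangle+\langle\bar\mu_{j+1},\bar\mu_{j+1}\rangle.$$
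As $E$ is complete, $\xi_j^*$ converges a.s.\ to some $X\in\cU_0$, and $\langle\delta_X,\mu_j\rangle\to0$ a.s. Setting $z_n=\phi_n\rho(\xi_n,X)$, bounded convergence gives
\begin{equation}\label{limit}
\lim_{j\to\infty}\sum_n\alpha_j(n)\E z_n=0.
\end{equation}
If $O$ is constant, the $\xi_j^*$, and hence $X$, are measurable functions of $(\zeta_t)_{t\leq0}$.

\paragraph{Step 5. We have $g_1(X)=X\circ\tau$.}
Let $K\geq1$. Using $g_1(\xi_n)=\xi_{n+1}\circ\tau$ and (\ref{weights}),
\begin{align*}
\phi_n\,\rho\left(g_1(X),X\circ\tau\right)&\leq\phi_n\,\rho\left(g_1(X),g_1(\xi_n)\right)+\phi_n\cdot\left(\rho(\xi_{n+1},X)\circ\tau\right)\\
&\leq Kz_n+\1_{R(\xi_n,X)>K}+K\,z_{n+1}\circ\tau+\1_{J_n>K}.
\end{align*}
Average with the weights $\alpha_j(n)$ and take expectations. By (\ref{shift}) and (\ref{limit}),
$$\E\left[\pi\,\rho\left(g_1(X),X\circ\tau\right)\right]\leq\sup_n\P\left(R(\xi_n,X)>K\right)+\sup_n\P(J_n>K).$$
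The right-hand side tends to $0$ as $K\to\infty$, and $\pi>0$ a.s. This proves the claim.

\paragraph{Step 6. Uniqueness and the one-step recursion.}
Suppose that $X'\in\cU_0$ also satisfies $g_1(X')=X'\circ\tau$. Then $d\left(g_1^n(X),g_1^n(X')\right)=d(X,X')\circ\tau^n$, so $\E\psi(d(X,X'))\leq\Psi_N$ for every $N$. Hence $X'=X$ a.s. In particular, there is at most one stationary solution.

Now take $X'=f_0(X\circ\theta^{-1})\in\cU_0$. By Step 5,
$$g_1(X')=f_m\left(f_0^{m-1}(X\circ\theta^{-1})\right)=f_m\left(X\circ\theta^{m-1}\right)=X'\circ\tau.$$
Thus $X'=X$, which means that $X_t=X\circ\theta^t$ is a solution. It is ergodic when $\theta$ is. \hfill$\square$

\subsection{Proof of points 2--4 of Theorem \ref{main}}
As in \citet{El87}, we treat the logarithm of the distance by martingale methods, here combined with the usual truncations. For $y>0$, set $\Delta_i(y)=W_i\wedge y-\E[W_i\wedge y\vert\cG_{i-1}]$. These martingale differences satisfy
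\begin{equation}\label{trunc}
\vert\Delta_i(y)\vert\leq y,\qquad\E\Delta_i(y)^2\leq\int_0^y2uG(u)du,\qquad W_i-w_{i-1}\leq\Delta_i(y)\mbox{ on }\{W_i\leq y\}.
\end{equation}

\paragraph{Point 2.}
Let $U,V\in\cU_0$ and $\eta>0$. Taking $y=n$ and using Chebyshev's inequality,
$$\P\Big(\sum_{i=1}^n(W_i-w_{i-1})>\eta n\Big)\leq nG(n)+\frac2{\eta^2n}\int_0^nuG(u)du.$$
This bound tends to $0$ and does not depend on $U,V$. With (\ref{birk}) and (\ref{sum}), we get
\begin{equation}\label{weak}
\lim_{n\to\infty}\sup_{U,V\in\cU_0}\P\left(R_1^{nm}(U,V)>e^{n\chi''}\right)=0\quad\mbox{for all }\chi''>\chi.
\end{equation}
If $s+1=nm+j$ with $0\leq j<m$, then $d\left(f_{t-s}^t(x),X_t\right)$ has the law of $R_1^{nm}(U_j,X_0)d(U_j,X_0)$, where $U_j=f_{1-j}^0(x)$. The first assertion follows by taking $\chi''\in(\chi,\chi')$. For the second, write
$$d(Y_t,X_t)=R_{t-nm+1}^t(Y_{t-nm},X_{t-nm})\,d(Y_{t-nm},X_{t-nm}).$$
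As $n\to\infty$, the first factor tends to $0$ in probability by (\ref{weak}) and stationarity, and the second is bounded in probability.

\paragraph{Point 3.}
Let $U,V\in\cU_0$. Since $\sum_iG(i)<\infty$, almost surely $W_i\leq i$ for all large $i$. By (\ref{trunc}), $\sum_ii^{-2}\E\Delta_i(i)^2\leq4\int_0^\infty G(u)du$. The martingale convergence theorem and Kronecker's lemma give $n^{-1}\sum_{i\leq n}\Delta_i(i)\to0$ a.s. With (\ref{birk}) and (\ref{sum}), this yields $\limsup_nn^{-1}\log R_1^{nm}(U,V)\leq\chi$ a.s. For $0\leq j<m$, apply this to the pair $\big(f_1^j(U)\circ\theta^{-j},X_0\big)$ and compose with $\theta^j$. We obtain the result along each progression $t=j+nm$.

\paragraph{Point 4.}
We first show that, for arbitrary $U_n,V_n\in\cU_{-nm}$,
\begin{equation}\label{complete}
\limsup_{n\to\infty}\frac1n\log R_{-nm+1}^0(U_n,V_n)\leq\chi\quad\mbox{a.s.}
\end{equation}
The variables $W_i$, $-n<i\leq0$, now depend on $n$, so we need summable probabilities. We use Theorem 1.6 of \citet{Fr}: if $S$ is a finite sum of martingale differences bounded by $1$ in absolute value and $\Sigma$ is the sum of their conditional variances, then
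$$\P(S\geq a,\ \Sigma\leq b)\leq e^a\left(\frac b{a+b}\right)^{a+b},\quad a,b>0.$$
For $a=2$, the bound is at most $e^2b^2/4$.

Fix $\eta,K>0$ and set $y_n=\eta n/2$. Applying the inequality to the $\Delta_i(y_n)/y_n$, with $b=Kn/y_n^2$, gives
$$\P\Big(\sum_{i=-n+1}^0(W_i-w_{i-1})\geq\eta n,\ \sum_{i=-n+1}^0v_{i-1}\leq Kn\Big)\leq nG(\eta n/2)+\frac{4e^2K^2}{\eta^4n^2}.$$
This is summable in $n$. Since $\E v_0<\infty$, the ergodic theorem shows that $\sup_nn^{-1}\sum_{i=-n+1}^0v_{i-1}$ is finite a.s. We apply the Borel--Cantelli lemma for all integers $K$ and all rational $\eta>0$. Together with (\ref{birk}) and (\ref{sum}), this proves (\ref{complete}).

Recall that identically distributed integrable variables $Y_n$ satisfy $Y_n=o(n)$ a.s. Take $U_n=O_{-n}$ and $V_n=g_{-n}(O_{-n-1})$. Then $\log^+d(U_n,V_n)=\log^+b_{-n}=o(n)$ by {\bf C1}, and (\ref{complete}) gives $\limsup_nn^{-1}\log d(\xi_n,\xi_{n+1})\leq\chi$. Hence $\xi_n$ converges a.s., at the same exponential rate. The limit is $X_0$: indeed $d(\xi_n,X_0)$ has the law of $R_1^{nm}(O,X_0)d(O,X_0)$, and (\ref{weak}) applies because $uG(u)\to0$.

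Finally, for $1\leq j\leq m$, take $U_n=O_{-n}$ and $V_n=f_{-nm-j+1}^{-nm}(x)$. By (\ref{start}), $\log^+d(U_n,V_n)=o(n)$, so
$$\limsup_{n\to\infty}\frac1n\log d\left(f_{-nm-j+1}^0(x),\xi_n\right)\leq\chi\quad\mbox{a.s.}$$
This proves the result for $t=0$, and stationarity gives it for all $t$. \hfill$\square$

\subsection{Proof of Proposition \ref{suff}}
\begin{enumerate}
\item Take $\gamma=\eta\kappa$ with $\eta>0$. Then $\log(\gamma\vee R)\leq\log\kappa+p^{-1}\log\left(\eta^p+(R/\kappa)^p\right)$. Since $\cI\subset\cF_0$ up to null sets, Jensen's inequality gives
$$\E\left[\log(\gamma\vee R(U,V))\vert\cI\right]\leq\chi_0+p^{-1}\log(1+\eta^p),$$
which is at most $\chi$ for small $\eta$. Markov's inequality gives $G(u)\leq\eta^{-p}e^{-pu}$.

\item Let $h_1=\log\left(\eta\vee\Lip(f_1^k)\right)$, with $\eta>0$ so small that $\E h_1<0$, and let $h_2=\log^+\Lip(f_1)$. Let $m>2k$ and $0\leq j<k$. Split $f_1^m$ into the blocks $f_{i+1}^{i+k}$ with $i\equiv j$ modulo $k$ and $0\leq i\leq m-k$, and fewer than $k$ single maps at each end. Averaging the resulting bounds over $j$, we obtain
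$$\log\Lip(f_1^m)\leq\log\kappa:=\frac1k\sum_{i=0}^{m-k}h_1\circ\theta^i+\sum_{i=0}^{k-1}\left(h_2\circ\theta^i+h_2\circ\theta^{m-1-i}\right).$$
Thus $\kappa$ is $\cF_m$-measurable and $R\leq\kappa$.

For an integrable $h$, the variable $\sum_{i<m}\E[h\circ\theta^i\vert\cI]$ is $\theta$-invariant, so it equals $m\E h$. Applying this to $(\vert h\vert-K)^+$ gives $\E[\vert h\vert\circ\theta^i\vert\cI]\leq K+m\E(\vert h\vert-K)^+$ for all $K>0$ and $0\leq i<m$. Each single term is therefore bounded by a deterministic $o(m)$. Consequently $\E[\log\kappa\vert\cI]\leq m\E h_1/k+o(m)$, which is negative for large $m$.

\item The variable $\log^+R_1^n(U,V)$ is at most a sum of $n$ terms, each distributed as a member of the uniformly integrable family. Hence the variables $n^{-1}\log^+R_1^n(U,V)$ are uniformly integrable, jointly in $n$, $U$ and $V$.

If (\ref{forget}) holds, take $\gamma=e^{-cm}$. Then
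$$m^{-1}\E\log(\gamma\vee R)\leq-c+\E\left[\left(c+m^{-1}\log^+R\right)\1_{R>\gamma}\right],$$
and the last term tends to $0$ as $m\to\infty$, uniformly in $U,V$. This gives {\bf C2}.

Conversely, under {\bf C2} the variables $W_1\leq\log^+R+\vert\log\gamma\vert$ are uniformly integrable. So $uG(u)\to0$ and (\ref{weak}) holds. For $0\leq j<m$, $R_1^{nm+j}$ is the product of $R_1^{nm}$ and of a $j$-step ratio, which is bounded in probability uniformly in $n,U,V$. Hence (\ref{forget}) holds for $0<c<-\chi/m$. \hfill$\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{sharp}}
The three examples come from one construction. For $k\geq1$, let $h_k$ be the continuous tent function that vanishes outside $(e^{-k-1},e^{-k+1})$ and has its peak, of height $e^{k-1}-e^{-k-1}$, at $e^{-k}$. Its Lipschitz constant is at most $e^{2k}$. Let
$$0\leq p_k\leq\bar p_k:=\frac1{32}\min\left(G_0(4k),\frac1k\right).$$
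Let the rows $\zeta_t=(B_{t,k})_{k\geq1}$ be i.i.d., where $B_{t,k}$ is Bernoulli with parameter $p_k$ and each row contains finitely many ones. We work on the canonical space and set
$$f_t(x)=x/e+\sum_{k\geq1}B_{t,k}h_k(x).$$
These maps are Lipschitz and fix $0$, so {\bf C1} holds with $O=0$.

Take $\gamma=1/e$. For given $x\neq y$, the set $I$ of indices $k$ with $h_k(x)\neq0$ or $h_k(y)\neq0$ has at most four elements, and $eR(x,y)\leq1+\sum_{k\in I}B_{1,k}e^{2k+1}$. Hence $\log^+(eR(x,y))\leq\max_{k\in I}4kB_{1,k}$. Since $\zeta_1$ is independent of $\cF_0$, we get
$$\E\log\left(\gamma\vee R(U,V)\right)\leq-1+16\sup_kkp_k\leq-\frac12,\qquad G(u)\leq4\sup_{k>u/4}p_k\leq G_0(u).$$
So {\bf C2} holds, and the unique stationary solution is $0$.

The process $L_n=\log f_1^n(1)$ is a Markov chain on $\Z$ started at $0$. It decreases by $1$ at each step. In addition, if $L_{n-1}=-k\leq-1$ and $B_{n,k}=1$, it makes an upward jump of size $2k$ and lands at $k-1$. Thus $L_n+n$ is the total size of the jumps made up to time $n$. In the first two cases we take $B_{t,k}=\1_{\varepsilon_t\leq p_k}$, with $\varepsilon_t$ i.i.d.\ and uniform on $(0,1)$. The rows contain finitely many ones because $p_k\to0$.

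\begin{enumerate}
\item Here $\limsup_kk\bar p_k>0$ and $(\bar p_k)$ is non-increasing. So there is $c>0$ such that $\bar p_{3n}\geq c/n$ for infinitely many $n$. We choose $n_1<n_2<\cdots$ among these integers, with $2n_j\geq3n_{j-1}$. We set $p_k=c/n_j$ on the block $2n_j\leq k<3n_j$, and $p_k=0$ outside the blocks.

The choice is inductive. Let $S_j$ be the total size of all jumps of the chain in which only the first $j-1$ blocks are active. It is finite a.s., because each descent from $0$ passes all active levels with the same positive probability. Take $n_j$ so large that $\P(S_j\leq n_j)\geq1/2$.

The full chain agrees with the restricted one until it first reaches $-2n_j$. With probability at least $1/2$, this happens by time $3n_j$. A jump of size at least $4n_j$ then occurs within the next $n_j$ steps, with conditional probability at least $1-(1-c/n_j)^{n_j}\geq1-e^{-c}$. Hence $\P(L_{4n_j}\geq0)\geq(1-e^{-c})/2$ for every $j$.

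\item Take $p_k=\bar p_k$. The assumption gives $\sum_j\min\left(2^jG_0(2^{j+2}),1\right)=\infty$, so $\sum_kp_k=\infty$ by Cauchy condensation. Each descent from $0$ therefore ends with a jump a.s. The chain lands at a nonnegative level and then returns to $0$. Thus $L_n=0$ infinitely often.

\item Take $p_k=\bar p_k\wedge k^{-2}$ and let all the $B_{t,k}$ be independent. Since $\sum_kp_k<\infty$, the rows contain finitely many ones a.s., and $c=\prod_k(1-p_k)>0$. The assumption gives $\sum_j4^jG_0(2^{j+2})=\infty$, hence $\sum_j4^jp_{2^j}=\infty$. As $(p_k)$ is non-increasing, $\sum_kkp_k=\infty$.

Until its first jump, the orbit started from $1$ at time $-n$ uses the variables $B_{k+1-n,k}$, $k\geq1$. Let $A_n$ be the event that the smallest $k$ with $B_{k+1-n,k}=1$ satisfies $n/2\leq k<n$. On $A_n$, we have $\log f_{-n+1}^0(1)\geq-n+2k\geq0$. The events $A_n$ depend on disjoint diagonals of the array, so they are independent, and
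$$\sum_n\P(A_n)\geq c\sum_n\sum_{n/2\leq k<n}p_k=c\sum_kkp_k=\infty.$$
The second Borel--Cantelli lemma completes the proof. \hfill$\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{moments}}
\begin{enumerate}
\item Let $\Pi=\prod_{i=0}^{n-1}\kappa_{t-im}$ and $U,V\in\cU_{t-nm}$. The variable $\left(R_{t-nm+1}^t(U,V)/\Pi\right)^p$ is a product of $n$ factors, one for each block. Each factor is measurable at the end of its block, and has conditional mean at most $1$ given the past of that block. Successive conditioning gives
$$\E\left[\left(R_{t-nm+1}^t(U,V)/\Pi\right)^p\vert\cF_{t-nm}\right]\leq1.$$
By H\"older's inequality, for every $\cF_{t-nm}$-measurable $D\geq0$,
\begin{equation}\label{holder}
\Vert R_{t-nm+1}^t(U,V)D\Vert_q\leq\Vert\Pi\Vert_r\Vert D\Vert_p\leq C\lambda^n\Vert D\Vert_p.
\end{equation}
For $s=nm+j$ with $0\leq j<m$, use the one-step bound for the first $j$ maps and (\ref{holder}) for the others. This gives a constant $C'$ such that
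\begin{equation}\label{lq}
\Vert d\left(f_{t-s+1}^t(U),f_{t-s+1}^t(V)\right)\Vert_q\leq C'\lambda^{s/m}\Vert d(U,V)\Vert_p,\quad s\geq 0,\ U,V\in\cU_{t-s}.
\end{equation}

Take $U=x_0$ and $V=f_{t-s}(x_0)$. By {\bf A1}, the distances between successive backward iterates of $x_0$ are $O(\lambda^{s/m})$ in $\L^q$, uniformly in $t$. They are therefore summable a.s., and $f_{t-s}^t(x_0)$ converges a.s.\ to some $X_t\in\cU_t$. Fatou's lemma and the subadditivity of $\Vert\cdot\Vert_q^{q\wedge1}$ give the two stated bounds for $x=x_0$. The case of a general $x$ follows from (\ref{lq}) with $U=x$ and $V=x_0$.

For fixed $t$, the ratios $R_t^t(U,V)$ are bounded in probability uniformly in $U,V$. Hence $f_t\big(f_{t-s}^{t-1}(x_0)\big)\to f_t(X_{t-1})$ in probability, and $X_t=f_t(X_{t-1})$. Uniqueness follows from (\ref{holder}) with $D=1$, as in point 2 of Theorem \ref{main}. Finally, $X_t$ is a measurable function of $(\zeta_{t-i})_{i\geq0}$ that does not depend on $t$, which gives the last assertion.

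\item Choose $K\in(0,\infty]$ such that $\mu:=\E(Z_0\wedge K)^r\in[1,\infty)$, and set $h(z)=\mu^{-1/p}(z\wedge K)^{r/p}$. Then $\E\varepsilon_t^p=1$. Proposition \ref{suff}, with $\kappa=Z_0$, and Theorem \ref{main} give a unique stationary solution for the natural filtration of $(Z_t)_{t\in\Z}$. Since $q(1+r/p)=r$ and $q<p$,
$$\E(Z_0\varepsilon_0)^q\geq\mu^{1-q/p}\geq1.$$
Let $Y_t=Z_tX_t$. Then $X_t=\varepsilon_tY_{t-1}+1$ and $Y_t=Z_t\varepsilon_tY_{t-1}+Z_t$, where $Y_{t-1}$ is independent of $(Z_t,\varepsilon_t)$. If $\E X_0^q<\infty$, the first equation shows that $\E Y_0^q<\infty$. The second then gives $\E Y_0^q>\E(Z_0\varepsilon_0)^q\,\E Y_0^q\geq\E Y_0^q$, a contradiction. \hfill$\square$
\end{enumerate}

\subsection{Proof of Proposition \ref{arch}}
The function $x\mapsto\sqrt{b_0+b_1x^2}$ is $\sqrt{b_1}$-Lipschitz. On $\{U\neq V\}$, we can therefore write $R(U,V)=\vert a_1(Z_0)+S\sqrt{b_1(Z_0)}\,\varepsilon_1\vert$, where $S$ is $\cF_0$-measurable and $\vert S\vert\leq1$. Conditioning on $\cF_0$ gives $\E\log(\eta\vee R(U,V))\leq\E\Lambda_\eta(Z_0)$.

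Let $D=\vert a_1(Z_0)\vert+\sqrt{b_1(Z_0)}\vert\varepsilon_1\vert$ and $\gamma=\eta\vee(\eta'D)$, with $\eta'\in(0,1)$. Then
$$\E\log\left(\gamma\vee R(U,V)\right)\leq\E\Lambda_\eta(Z_0)+\E\log^+(\eta'D/\eta),$$
which is negative for small $\eta'$ by dominated convergence. So {\bf C2} holds. Since $R\leq D$, $G(u)=0$ for $u\geq\log(1/\eta')$. Finally $\E\log^+\vert f_1(0)\vert<\infty$, and Note 2 after Theorem \ref{main} gives {\bf C1} and (\ref{start}). \hfill$\square$

\subsection{Proof of Proposition \ref{binary}}
Here $f_t(x)=\omega(Z_t)+\beta x+\alpha\1_{\varepsilon_t\leq x}$. Take $\gamma=\vert\beta\vert$. For $h>0$,
$$\log^+\left(R(x,x+h)/\gamma\right)\leq\log(1+A/h)\1_{x<\varepsilon_1\leq x+h}.$$
Conditioning on $\cF_0$, we see that (\ref{condbin}) implies {\bf C2}, and that $G(u)\leq Q\left(A/(e^u-1)\right)\leq Q(e^{-u/2})$ for large $u$. With the change of variable $h=e^{-u/2}$, the three conditions on $Q$ give the three conditions on $G$. Assumption {\bf C1} and (\ref{start}) follow from Note 2 after Theorem \ref{main}. \hfill$\square$

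\end{document}
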